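# Wasserstein GANs with Hölder generators: a sharp window for the input dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the input dimensions for which a Wasserstein generative adversarial network (WGAN) converges faster than the empirical distribution of its training data. The discriminator ranges over all 1-Lipschitz functions. The generator ranges over a $\beta$-Hölder ball on $[0,1]^d$, with $\beta>1$ and a fixed, sufficiently large radius. The target is the image of the uniform distribution under a $\beta$-Hölder immersion of a $k$-dimensional cube, $k\ge3$, so the empirical distribution has Wasserstein error of order $n^{-1/k}$.

There are three regimes. For $d<k$, the WGAN is inconsistent. For $k\le d\le\beta k$, its error is $o(n^{-1/k})$. For $d>\beta k$, it nearly memorizes the sample, and its error returns to the order $n^{-1/k}$. Consequently, for large $n$, every optimal input dimension lies between $k$ and $\beta k$.

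The middle regime follows from a general theorem for such targets: a fitted distribution that can be described to accuracy $o(n^{-1/k})$ with $o(n)$ bits, and that fits the sample asymptotically as well as the target does, is within $o(n^{-1/k})$ of the target. This theorem also covers ReLU generators of suitably sublinear size. Its proof reduces generalization to a Pompeiu problem for the cells of the optimal Poisson allocation.

## 1 Introduction

A generative adversarial network fits a generator $g$, which transforms a simple source distribution $\nu_d$ on $\mathbb R^d$, to a sample $X_1,\dots,X_n$ from a target distribution $\mu$ on $\mathbb R^D$. In the Wasserstein formulation of Arjovsky et al. (2017), the generator solves

$$
\min_{g\in\mathcal G}\ \max_{\mathrm{Lip}(f)\le1}\Big\{\frac1n\sum_{i=1}^nf(X_i)-\mathbb E_{z\sim\nu_d}f(g(z))\Big\}
=\min_{g\in\mathcal G}W_1(g_\#\nu_d,\mu_n),
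\tag{1}
$$

where $\mu_n$ is the empirical distribution.

The input dimension $d$ is chosen by the user. Tan, Zhou and Lin (2024) observed that, with the target and the discriminator held fixed, the generalization error first falls and then rises as $d$ and the generator grow. They proposed that an optimal input dimension (OID) exists, and asked for a theory relating it to the intrinsic dimension $k$ of the data. Their theoretical evidence is an upper bound that deteriorates with $d$. Such a bound leaves open whether the error itself deteriorates.

For small $d$, the difficulty is approximation. Networks with very few inputs can approximate a higher-dimensional target if they are allowed to become irregular (Huang et al., 2022; Wang et al., 2025), whereas a fixed smoothness bound prevents this. Qiu et al. (2024) study how to recover the intrinsic dimension with a penalized encoder and generator.

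For large $d$, the difficulty is statistical. If $\mathcal G$ can generate $\mu$, the triangle inequality shows that a solution of (1) satisfies

$$
W_1(\hat g_\#\nu_d,\mu)\le2W_1(\mu_n,\mu)=O_p(n^{-1/k}).
\tag{2}
$$

Arguments of this kind underlie the bounds of Schreuder et al. (2021), Huang et al. (2022) and Chakraborty and Bartlett (2024). Inequality (2) does not involve $d$. To separate good input dimensions from excessive ones in order of magnitude, one must therefore prove that (1) can *beat* the empirical distribution.

Faster rates are known when the discriminator is restricted or the empirical average is regularized (Chae, 2022; Tang and Yang, 2023; Stéphanovitch et al., 2024). For problem (1) itself, Chae (2022, Section 3) asks whether a small generator class can give a faster rate, and leaves the question open. There are reasons for doubt. The empirical Wasserstein loss converges slowly (Arora et al., 2017), and it can favor distorted distributions over the true one (Stanczuk et al., 2021). Uniform convergence to the population loss cannot settle the question, because the empirical loss is already biased by $n^{-1/k}$ at the truth.

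We answer this question and use the answer to locate the OID. Suppose that $k\ge3$, that $\mu$ is generated by a $\beta$-Hölder immersion of the $k$-cube with $\beta>1$, and that $\mathcal G$ is a $\beta$-Hölder ball of sufficiently large fixed radius. Theorem 2.1 shows that

$$
\mathbb E\,W_1(\hat g_\#\nu_d,\mu)=o(n^{-1/k})\quad\Longleftrightarrow\quad k\le d\le\beta k .
$$

This holds for each fixed target and every sequence of approximate minimizers. Theorem 3.1 gives the improvement for general generator classes under a complexity condition. To our knowledge, these are the first results in which (1) improves on the empirical rate over nonparametric generator classes.

Our strategy is to magnify the fitted distribution until neighboring observations are at unit distance. At this scale the sample is a Poisson process. A generator that carries $o(n)$ bits is asymptotically independent of the observations near a typical location. We prove that, among stationary random measures independent of a Poisson process, Lebesgue measure is the *only* one that can be transported to it at minimal cost. The training loss thus forces the generator to be locally uniform and to have no systematic displacement.

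Several ingredients come from earlier work. The optimal allocation of Lebesgue measure to a Poisson process is due to Huesmann and Sturm (2013). We reconstruct it together with a potential that our argument needs. Limit constants for $W_1(\mu_n,\mu)$ were studied by Dobrić and Yukich (1995), Barthe and Bordenave (2013) and Dereich et al. (2013). The entropy step is in the spirit of Xu and Raginsky (2017). The passage from Fourier zeros to a Helmholtz equation is classical for the Pompeiu problem (Brown et al., 1973; Williams, 1976). The endpoint $d=\beta k$ uses a density argument like those in sharp Sard theorems (Bates, 1993). The memorizing generator combines the nested cubes of Kaufman (1979) with smooth quarter turns of the kind used by Fayad and Saprykina (2005).

Section 2 states the results on the input dimension. Section 3 treats general generators and the selection of $d$, and Section 4 concludes. All proofs are in the supplementary material that follows.

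## 2 Theoretical results

Let $I^d=[0,1]^d$, and let $\nu_d$ be the uniform distribution on $I^d$. Fix $\beta>1$, and let $s$ be the largest integer smaller than $\beta$. The norm $\|g\|_{C^\beta}$ is the maximum of the sup norms of the partial derivatives of order at most $s$ and the $(\beta-s)$-Hölder constants of those of order $s$. Set

$$
\mathcal G_d=\{g:I^d\to\mathbb R^D:\ \|g\|_{C^\beta}\le R\},\qquad \ell=n^{-1/k}.
$$

Adding unused inputs does not change the norm. We write $Qf=\int f\,dQ$. The letters $c$ and $C$ denote positive constants that do not depend on $n$.

The observations are independent with law $\mu$, which has intrinsic dimension $k$ in the following sense.

**Assumption 2.1.** The support $M$ of $\mu$ is compact, $k\ge3$ is an integer, and:

(a) $cr^k\le\mu(B(x,r))\le Cr^k$ for all $x\in M$ and $0<r\le1$.

(b) For $\mu$-almost every $x$, the measures $r^{-k}\mu(x+r\,\cdot)$ converge vaguely as $r\to0$ to $p(x)\lambda_{V_x}$, where $\lambda_{V_x}$ is Lebesgue measure on a $k$-dimensional subspace $V_x$.

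By (a), the density $p$ is bounded away from zero and infinity. The assumption holds for every such density on a closed $C^1$ submanifold of dimension $k\ge3$. It also holds for $g_{0\#}\nu_k$ when $g_0$ is a $C^1$ immersion of $I^k$, possibly with self-intersections. In that case (a) holds because $g_0$ is locally bi-Lipschitz. In both cases (b) is the tangent plane property of rectifiable measures (Ambrosio et al., 2000, Theorem 2.83).

**Definition 2.1.** Fix a deterministic tolerance $t_n=o(\ell)$. A *WGAN with $d$ inputs* is any measurable estimator $\hat\mu_d=\hat g_\#\nu_d$, with $\hat g\in\mathcal G_d$, such that

$$
W_1(\hat\mu_d,\mu_n)\le\inf_{g\in\mathcal G_d}W_1(g_\#\nu_d,\mu_n)+t_n .
$$

Its generalization error, its training loss, and the error of the empirical distribution are, respectively,

$$
\mathcal E_n(d)=\mathbb EW_1(\hat\mu_d,\mu),\qquad
\mathcal L_n(d)=\mathbb EW_1(\hat\mu_d,\mu_n),\qquad
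e_n=\mathbb EW_1(\mu_n,\mu).
$$

Under Assumption 2.1, $e_n/\ell$ has a finite positive limit; see Theorem 3.1.

**Theorem 2.1.** *Let $k\ge3$ and $\beta>1$. Suppose that $\mu=g_{0\#}\nu_k$, where $\|g_0\|_{C^\beta}\le R$ and $Dg_0$ has rank $k$ everywhere on $I^k$.*

*(i) If $d<k$, then $\inf_n\mathcal E_n(d)>0$.*

*(ii) If $k\le d\le\beta k$, then*
$$
\mathcal E_n(d)/e_n\to0,\qquad \mathcal L_n(d)/e_n\to1 .
$$

*(iii) For every $\varepsilon>0$ there are $R_0$ and $n_0$ such that, if $R\ge R_0$ and $n\ge n_0$, then for all $d>\beta k$,*
$$
|\mathcal E_n(d)/e_n-1|\le\varepsilon,\qquad \mathcal L_n(d)/e_n\le\varepsilon .
$$

Inside the window $[k,\beta k]$, the training loss is asymptotically that of the true distribution, and the generalization error is negligible in comparison. Above the window, the two quantities nearly exchange roles. A fixed smoothness bound no longer prevents memorization, however large the sample is.

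Since part (iii) is uniform in $d$, taking $\varepsilon=1/2$ gives the following.

**Corollary 2.1.** *Under the conditions of Theorem 2.1, if $R$ is sufficiently large, then*
$$
\frac{\max_{k\le d\le\beta k}\mathcal E_n(d)}{\inf_{d\notin[k,\beta k]}\mathcal E_n(d)}\longrightarrow0 .
$$
*Hence, for large $n$, the generalization error attains its minimum over $d\ge1$, and every minimizer lies in $[k,\beta k]$. If $\beta<1+1/k$, the OID equals $k$.*

The upper bound of Tan, Zhou and Lin (2024) concerns a discriminator network of prescribed size and worsens with each additional input. Theorem 2.1 concerns the full Wasserstein discriminator. In this setting it establishes the fall and rise of the actual error, and it identifies both thresholds.

## 3 General generators and selection of the input dimension

Smoothness enters Theorem 2.1(ii) only through the amount of information that a generator can retain about the sample. To express this, let

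$$
\rho_n(Q,Q')=\sup\{Qf-Q'f:\ |f|\le1,\ \mathrm{Lip}(f)\le1/\ell\}\le W_1(Q,Q')/\ell .
$$

**Definition 3.1.** A sequence of random probability measures $Q_n$ with finite first moments is *compressible* if there are deterministic finite sets $\mathcal N_n$ of probability measures such that

$$
\log|\mathcal N_n|=o(n),\qquad \min_{Q\in\mathcal N_n}\rho_n(Q_n,Q)\to0\quad\text{in probability}.
$$

The dependence of $Q_n$ on the sample is otherwise arbitrary.

**Theorem 3.1.** *Suppose that Assumption 2.1 holds. There is a constant $c_k\in(0,\infty)$, depending only on $k$, such that*
$$
e_n/\ell\longrightarrow\kappa:=c_k\int p^{-1/k}\,d\mu .
$$
*Every compressible sequence $Q_n$ has the following properties.*

*(i) $\liminf_n\mathbb EW_1(Q_n,\mu_n)/e_n\ge1$.*

*(ii) If $\limsup_n\mathbb EW_1(Q_n,\mu_n)/e_n\le1$, then $\mathbb EW_1(Q_n,\mu)=o(n^{-1/k})$.*

The condition $o(n)$ in Definition 3.1 cannot be relaxed to $O(n)$. Round the observations to a grid of mesh $\varepsilon\ell$. The resulting measure takes at most $e^{C_\varepsilon n}$ values and lies within $C\varepsilon\ell$ of $\mu_n$. For small $\varepsilon$, it violates both conclusions.

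The proof has three parts. Supplement A constructs local limits, Supplement B identifies the optimal one, and Supplement C returns to finite samples. Supplement D then proves Theorem 2.1.

For neural generators, Theorem 3.1 takes the following form.

**Corollary 3.1.** *Suppose that Assumption 2.1 holds, and fix $d\ge1$ and $A>0$. Let $\mathcal R_n$ be a class of ReLU networks on $I^d$ with depth at most $L_n$, width at most $n$, and at most $S_n$ nonzero parameters, each bounded by $n^A$. If*
$$
S_nL_n\log n=o(n),\qquad \inf_{g\in\mathcal R_n}W_1(g_\#\nu_d,\mu)=o(\ell),
$$
*then every solution $\hat g$ of (1) over $\mathcal R_n$, up to tolerance $t_n$, satisfies $\mathbb EW_1(\hat g_\#\nu_d,\mu)=o(n^{-1/k})$.*

For the targets of Theorem 2.1 and any fixed $d\ge k$, both conditions can be met with $L_n\asymp\log n$ and $S_n\le n^{1/\beta}\log^Cn$ (Schmidt-Hieber, 2020, Theorem 5). Extra inputs therefore do not cause memorization when the network size is controlled separately. This agrees with the simulations of Tan, Zhou and Lin, where most of the improvement came from shrinking the architecture.

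A penalty on the number of inputs selects a dimension inside the window. Fix $\bar d\ge k$ and let

$$
\hat d\in\arg\min_{1\le d\le\bar d}\{W_1(\hat\mu_d,\mu_n)+\zeta_nd\}.
$$

**Corollary 3.2.** *Under the conditions of Theorem 2.1, if $\zeta_n\to0$ and $\zeta_n/\ell\to\infty$, then $\mathbb P(\hat d=k)\to1$ and $W_1(\hat\mu_{\hat d},\mu)=o_p(n^{-1/k})$.*

The choice $\zeta_n=1/\log n$ does not require knowledge of $k$.

## 4 Conclusion

For the targets and Hölder balls of Section 2, with a large fixed radius, the WGAN converges faster than the empirical distribution exactly when $k\le d\le\beta k$. This proves the existence of an OID for problem (1) and places it within a factor $\beta$ of the intrinsic dimension.

The proof uses compactness. It gives no explicit rate inside the window and does not rank the dimensions in it. It also concerns the exact Wasserstein objective, so finite discriminator networks, minibatch losses and training dynamics require further work.

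---

# Supplementary material

## A Local limits

Let $V\subset\mathbb R^D$ be a $k$-dimensional subspace, with orthogonal projection $P$. Radon measures carry the vague topology. Let $\mathrm{Lip}_1$ be the compact space of 1-Lipschitz functions on $\mathbb R^D$ that vanish at $0$, with locally uniform convergence.

The shift $\tau_a$ moves the origin to $a$. On $\mathrm{Lip}_1$ it acts by $\tau_a\varphi=\varphi(a+\cdot)-\varphi(a)$. Random objects are *stationary* if their joint law is invariant under $\tau_a$ for all $a\in V$.

Let $\Pi$ be a Poisson process with intensity $p\lambda_V$. A *factor* of $\Pi$ is a measurable function of $\Pi$ that is jointly stationary with it. Let $\Gamma$ be a stationary measure on $\mathbb R^D\times V$ with marginals $\Lambda$ and $\Pi$. For a jointly stationary function $F(x,y)$ that is nonnegative or integrable, define

$$
\langle\Gamma,F\rangle=\frac1p\,\mathbb E\int h(y)F\,d\Gamma=\frac1p\,\mathbb E\int h'(Px)F\,d\Gamma .
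\tag{3}
$$

Here $h$ and $h'$ are arbitrary probability densities on $V$. To check the equality, insert $1=\int_Vh'(Px-a)\,da$ in the first integral and shift by $a$. Taking $F=1$ shows that $\mathbb E\,P_\#\Lambda=p\lambda_V$.

Write $\mathrm{cost}(\Gamma)=\langle\Gamma,|x-y|\rangle$ and $d\varphi(x,y)=\varphi(x)-\varphi(y)$. Let $\gamma_r$ be the centered Gaussian density with covariance $r^2I$. For a random $\varphi\in\mathrm{Lip}_1$ that is jointly stationary with $\Pi$, set

$$
\varphi_K=\varphi*\gamma_K,\qquad \psi_K=\varphi-\varphi_K,\qquad
\Delta_K(\varphi)=\mathbb E\psi_K(0)-\frac1p\,\mathbb E\int h\psi_K\,d\Pi .
$$

The field $\psi_K$ is stationary and bounded by $CK$.

Assumption 2.1 is in force for the rest of this section. Note that $\mu(B(x,r))\le Cr^k$ for all $x\in\mathbb R^D$ and $r>0$.

**Lemma A.1.** *For $1\le K\le1/\ell$,*
$$
\mathbb E\sup_{f\in\mathrm{Lip}_1}|(\mu_n-\mu)(f*\gamma_{K\ell})|\le CK^{1-k/2}\ell .
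$$
*In particular, $e_n\le C\ell$.*

*Proof.* For $r\le2$, cover $M$ by $Cr^{-k}$ balls $B$ of radius $r$. Bounding the variance pointwise gives

$$
\mathbb E\|(\mu_n-\mu)*\gamma_r\|_1\le n^{-1/2}\sum_B\mu(B)^{1/2}\int\sup_{y\in B}\gamma_r(x-y)\,dx\le Cn^{-1/2}r^{-k/2}.
$$

Moreover, $f*\gamma_r-f*\gamma_{2r}=(f-f*\gamma_{\sqrt3r})*\gamma_r$, and the function in parentheses is bounded by $Cr$. This difference therefore contributes at most $Cn^{-1/2}r^{1-k/2}$.

Sum over $r=2^jK\ell$ until $r\in[1,2]$. The remaining term contributes $Cn^{-1/2}$, by the same variance bound with the weight $|f(x)|\le|x|$. Since $k\ge3$, the sum has the stated order. For the last assertion, take $K=1$ and use $\|f-f*\gamma_\ell\|_\infty\le C\ell$. ∎

Now let $Q_n$ be compressible. Let $\pi_n$ be a random coupling of $Q_n$ and $\mu_n$ with $\mathbb E\int|x-y|\,d\pi_n\le C\ell$, and let $f_n$ be any random 1-Lipschitz function.

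Draw $O\sim\mu$ independently of all these objects. Put $S(x)=(x-O)/\ell$ and $f_n^y=(f_n(y+\ell\,\cdot)-f_n(y))/\ell$, and define

$$
\Lambda_n=nS_\#Q_n,\qquad \Pi_n=nS_\#\mu_n,\qquad \Gamma_n=n(S\times S)_\#\pi_n,\qquad \varphi_n=f_n^O .
$$

In the limit, brackets and $\Delta_K$ are computed conditionally on $O$, with $V=V_O$ and $p=p(O)$.

**Lemma A.2.** *Every subsequence has a further subsequence along which $(O,\Lambda_n,\Pi_n,\Gamma_n,\varphi_n)$ converges in law to some $(O,\Lambda,\Pi,\Gamma,\varphi)$, and the following hold.*

*(a) Given $O$, the limit is stationary, $\Gamma$ couples $\Lambda$ and $\Pi$, and $\Pi$ is a Poisson process of intensity $p(O)\lambda_{V_O}$ that is independent of $\Lambda$.*

*(b) For every bounded continuous $\Phi$ on $\mathbb R^D\times\mathrm{Lip}_1$,*
$$
\mathbb E\int\Phi\Big(\frac{x-y}{\ell},f_n^y\Big)d\pi_n\longrightarrow\mathbb E\langle\Gamma,\Phi(x-y,\tau_y\varphi)\rangle .
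$$

*(c) $\displaystyle\lim_n\ell^{-1}\mathbb E(\mu-\mu_n)f_n=\lim_{K\to\infty}\mathbb E\Delta_K(\varphi)$.*

*Proof.* **Compactness.** Integrating over $O$ shows that the expected masses of $B(0,r)$ under $\Lambda_n$ and $\Pi_n$ are at most $Cr^k$. This gives tightness. With Markov's inequality, the same computation gives

$$
\mathbb E\,\Gamma_n\{\min(|x|,|y|)\le r,\ |x-y|>t\}\le Cr^k/t .
\tag{4}
$$

Hence the marginals pass to the limit.

We include $(p(O),V_O)$ in the convergent vector. Its joint law with $O$ does not depend on $n$. By Assumption 2.1(b), $m_n:=nS_\#\mu\to p(O)\lambda_{V_O}$ almost surely.

**Stationarity.** Let $\omega_n^o$ denote $(\Lambda_n,\Pi_n,\Gamma_n,\varphi_n)$ when $O=o$, and let $\omega$ denote the limit. Then $\omega_n^{o+\ell a}=\tau_a\omega_n^o$. For bounded continuous $b$ and $F$, and for $h\in C_c(\mathbb R^D)$, consider

$$
n\,\mathbb E\iint b(o)\,h\Big(\frac{o'-o}{\ell}\Big)F(\omega_n^{o'})\,d\mu(o)\,d\mu(o').
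$$

Compute its limit first with $o$ as the root $O$, and then with $o'$ as the root. This yields

$$
\mathbb E\Big[b(O)p(O)\int_{V_O}h(a)\{F(\tau_a\omega)-F(\omega)\}\,da\Big]=0 .
$$

Taking countable determining families of $h$ and $F$, and using continuity in $a$, gives stationarity conditionally on $O$.

**Independence.** Let $Q_n'$ be a $\rho_n$-nearest element of $\mathcal N_n$ to $Q_n$, and set $\Lambda_n'=nS_\#Q_n'$. If $h$ is Lipschitz with compact support and $|b|\le1$, the function $x\mapsto n\int b(o)h((x-o)/\ell)\,d\mu(o)$ is bounded by $C_h$ and is $C_h/\ell$-Lipschitz. Choosing $b$ to be the appropriate sign gives

$$
\mathbb E|\Lambda_nh-\Lambda_n'h|\le C_h\,\mathbb E\rho_n(Q_n,Q_n')\to0 .
$$

We may therefore replace $\Lambda_n$ by $\Lambda_n'$.

Let $\mathsf P$ be the law of a Poisson process with intensity $n\mu$. The law of $n\mu_n$ is $\mathsf P$ conditioned on having $n$ points, so its density with respect to $\mathsf P$ is at most $C\sqrt n$. Given $Q_n'=Q$, the density is at most $C\sqrt n/\mathbb P(Q_n'=Q)$. Thus

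$$
\mathbb E\,\mathrm{KL}\big(\mathrm{Law}(n\mu_n\mid Q_n')\,\|\,\mathsf P\big)\le\log|\mathcal N_n|+\log(C\sqrt n)=o(n).
$$

Under $\mathsf P$, restrictions to disjoint sets are independent. Hence the relative entropies of the restrictions to the cubes of a grid sum to at most the total relative entropy.

Fix $r$. There are $2^D$ shifted grids of side $4r\ell$ such that every open ball of radius $r\ell$ lies in a cube of one of them. Each cube contains $O$ with probability at most $Cr^k/n$. The expected relative entropy of the restriction to $B(O,r\ell)$ is therefore $o(1)$.

By Pinsker's inequality, the conditional law of $\Pi_n|_{B(0,r)}$ given $(O,Q_n')$ is within expected total variation $o(1)$ of a Poisson process with intensity $m_n|_{B(0,r)}$. Since $\Lambda_n'$ is a function of $(O,Q_n')$, part (a) follows.

**Averages.** Take $h\in C_c(\mathbb R^D)$ nonnegative and radial, with integral one on $k$-dimensional subspaces. The variables

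$$
p(O)^{-1}\int h(y)\Phi(x-y,\tau_y\varphi_n)\,d\Gamma_n
$$

converge in law by (4). They are bounded by $C\Pi_nh$, which has bounded second moments. Their expectations therefore converge to the right side of (b).

These expectations equal the left side of (b) with the additional weight

$$
w_n(y)=n\int h\Big(\frac{y-o}{\ell}\Big)p(o)^{-1}\,d\mu(o).
$$

The weights are uniformly bounded. They tend to one $\mu$-almost everywhere, by Assumption 2.1(b) and the Lebesgue differentiation theorem. The second marginal of $\pi_n$ has mean $\mu$, so the weights can be removed. This proves (b).

Finally, take $\Phi(z,\varphi)=-\int\varphi\gamma_K$. Its value at $f_n^y$ is $\ell^{-1}(f_n-f_n*\gamma_{K\ell})(y)$. Part (b) and the convergence of $\varphi_n$ give

$$
\ell^{-1}\mathbb E(\mu-\mu_n)(f_n-f_n*\gamma_{K\ell})\to\mathbb E\Delta_K(\varphi).
$$

By Lemma A.1, the omitted part is at most $CK^{1-k/2}$ in absolute value. This proves (c), including the existence of both limits. ∎

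## B Rigidity of the optimal Poisson allocation

Call $\varphi$ *sublinear* if $\varphi(x)=o(|x|)$ at infinity. Functions on $V$ are extended to $\mathbb R^D$ by composition with $P$.

**Lemma B.1.** *Let $\Gamma$ be a stationary coupling of $\Lambda$ and $\Pi$ on $V\times V$ with finite cost. Let $\varphi\in\mathrm{Lip}_1$ be jointly stationary with $\Gamma$ and independent of $\Lambda$. Suppose that either*

*(a) $\varphi$ is almost surely sublinear, or*

*(b) $\Gamma$ is a factor of $\Pi$ and $\langle\Gamma,x-y\rangle=0$.*

*Then $\Delta_K(\varphi)\to\langle\Gamma,d\varphi\rangle$ as $K\to\infty$, and $|\Delta_K(\varphi)|\le2\,\mathrm{cost}(\Gamma)$.*

*Proof.* By (3) and independence, $\Delta_K(\varphi)=\langle\Gamma,d\psi_K\rangle$. This gives the bound, and it remains to show that $\langle\Gamma,d\varphi_K\rangle\to0$.

We have $|\nabla\varphi_K|\le1$ and $|\nabla^2\varphi_K|\le C/K$. By dominated convergence, we may replace $d\varphi_K$ by $\nabla\varphi_K(y)\cdot(x-y)$.

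In case (a), $\nabla\varphi_K\to0$ pointwise, which suffices.

In case (b), take $h$ uniform on a cube $[0,L)^k$ in $V$, and replace $\nabla\varphi_K(y)$ by $\nabla\varphi_K(0)$. The bracket is bounded in absolute value by

$$
\frac1p\,\mathbb E\Big|\int h(y)(x-y)\,d\Gamma\Big|+\frac{CL}{K}\,\mathrm{cost}(\Gamma).
$$

Let $K\to\infty$ and then $L\to\infty$. The first term tends to zero by the mean ergodic theorem for the Poisson process. ∎

**Lemma B.2.** *Let $V=\mathbb R^k$, $k\ge3$ and $p=1$. There are factors $u$ and $\Gamma^*$ of $\Pi$ with the following properties. The function $u$ is 1-Lipschitz and sublinear. The measure $\Gamma^*$ couples $\lambda_V$ and $\Pi$, has cost $c_k\in(0,\infty)$, and satisfies $\langle\Gamma^*,x-y\rangle=0$. Moreover,*
$$
u(x)-u(y)=|x-y|\qquad\Gamma^*\text{-almost everywhere}.
\tag{5}
$$

*Proof.* Apply Lemma A.2 with $D=k$ and $\mu=Q_n=\nu_k$. Take $\pi_n$ optimal, and choose $f_n$ with $(\mu-\mu_n)f_n=W_1(\mu,\mu_n)$. Let $c_k$ be the limit of $e_n/\ell$ along the resulting subsequence.

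After averaging over $O$, we have a stationary triple $(\Pi,\Gamma,\varphi)$ with $\Lambda=\lambda_V$. Part (b) with $\Phi=|z|\wedge t$, and part (c), give

$$
\mathrm{cost}(\Gamma)\le c_k=\lim_K\Delta_K(\varphi).
$$

Reflect the triple through the origin with probability $1/2$. This preserves these relations and ensures that $\langle\Gamma,x-y\rangle=0$. The function $a\mapsto\mathbb E\varphi(a)$ is now both additive and even, so it vanishes.

Set $\Gamma^*=\mathbb E[\Gamma\mid\Pi]$ and $u=\mathbb E[\varphi\mid\Pi]$. These are factors of $\Pi$. Lemma B.1(b) gives

$$
c_k=\langle\Gamma^*,d\varphi\rangle=\langle\Gamma^*,du\rangle\le\mathrm{cost}(\Gamma^*)=\mathrm{cost}(\Gamma)\le c_k,
$$

which proves (5). The cost is positive because $\lambda_V$ has no atoms.

Every nonzero translation is ergodic for $\Pi$. By Birkhoff's theorem, almost surely $u(ja)/j\to\mathbb Eu(a)=0$ for all rational $a$. Since $u$ is Lipschitz, it is sublinear. ∎

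Define the cells

$$
C_y=\{x\in V:\ u(x)-u(y)=|x-y|\},\qquad y\in\Pi .
$$

Two cells meet within a level set of $|x-y|-|x-y'|$, which is Lebesgue null. By (5), the cells cover almost all of $V$, each has volume one, and $\Gamma^*$ sends $C_y$ to $y$.

The next lemma is deterministic, and applies to almost every realization.

**Lemma B.3.** *Each cell is compact and has nonempty interior. There is no $r>0$ such that all the Fourier transforms $\widehat{1_{C_y}}$, $y\in\Pi$, vanish on the sphere $|\xi|=r$.*

*Proof.* **Geometry.** Sublinearity implies that each cell is compact and that only finitely many cells meet any bounded set. The cells therefore cover $V$, and $u(x)=\min_y\{u(y)+|x-y|\}$.

For distinct $y,y'\in\Pi$ we have

$$
|u(y')-u(y)|<|y'-y| .
\tag{6}
$$

Indeed, if $u(y')-u(y)=|y'-y|$, every $x\in C_{y'}$ satisfies $|x-y'|+|y'-y|\le|x-y|$. Then $C_{y'}$ lies in a ray, although it has volume one.

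Translate so that $y=0$, and write $b=u(y')-u(0)$. For $t\ge0$ and $|\theta|=1$, (6) shows that $t-b\le|t\theta-y'|$ is equivalent to $2t(\theta\cdot y'-b)\le|y'|^2-b^2$. Hence

$$
C_0=\{t\theta:\ 0\le t\le\varrho(\theta)\},\qquad
\frac1{\varrho(\theta)}=\sup_{y'\ne0}\frac{2(\theta\cdot y'-b)}{|y'|^2-b^2}.
$$

By (6) and sublinearity, the functions in the supremum are uniformly bounded and uniformly Lipschitz. The supremum is positive because the cell is compact. Thus $\varrho$ is positive and continuous.

It follows that each cell is the closure of its interior, has connected complement, and is bounded by a topological sphere. Since overlaps are null, its boundary meets the interior of no cell.

**Fourier zeros.** Suppose that such an $r$ exists. The entire function $\widehat{1_{C_y}}$ vanishes on the real sphere. That sphere is a totally real submanifold of maximal dimension in the connected complex quadric $\{\zeta\cdot\zeta=r^2\}$, so the function vanishes on the quadric. Hence $\widehat{1_{C_y}}(\zeta)/(r^2-\zeta\cdot\zeta)$ is entire.

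A constant-coefficient equation with compactly supported right side has a compactly supported solution whenever the corresponding Fourier quotient is entire (Hörmander, 1983, Theorem 7.3.2). We obtain a compactly supported $w_y$ with

$$
(\Delta+r^2)w_y=1_{C_y}.
$$

By elliptic regularity, $w_y$ is $C^1$, and it is real analytic outside $C_y$. The complement of $C_y$ is connected, so $w_y$ vanishes there. Thus $w_y$ and $\nabla w_y$ vanish outside the interior of $C_y$.

The locally finite sum $U=\sum_yw_y$ solves $(\Delta+r^2)U=1$ on all of $V$, and is therefore real analytic. On $\partial C_y$ we have $U=0$ and $\nabla U=0$, and hence $\Delta U=1$.

At each point of $\partial C_y$, some $\partial_i^2U$ is nonzero. Near that point, $\partial C_y$ lies in the analytic hypersurface $\{\partial_iU=0\}$. By invariance of domain, $\partial C_y$ is itself a connected analytic hypersurface.

This hypersurface is covered by finitely many other closed cells. One of them, say $C_{y'}$, contains a nonempty relatively open piece of it. On that piece,

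$$
|x-y|-|x-y'|=u(y')-u(y).
$$

Neither $y$ nor $y'$ lies on $\partial C_y$, so the identity extends to all of $\partial C_y$ by analyticity. At the boundary point reached from $y$ in the direction $y-y'$, the left side equals $-|y-y'|$. This contradicts (6). ∎

For general $V$ and $p$, define $\Gamma^*$ by an isometry and a dilation. It couples $p\lambda_V$ and $\Pi$ at cost $c_kp^{-1/k}$.

**Proposition B.1.** *Let $\Gamma$ be a stationary coupling of $\Lambda$ and $\Pi$, where $\Lambda$ is a random measure on $\mathbb R^D$ independent of $\Pi$. Then $\mathrm{cost}(\Gamma)\ge c_kp^{-1/k}$. If equality holds, then $\Lambda=p\lambda_V$ and $\Gamma=\Gamma^*$ almost surely.*

*Proof.* We may assume that $p=1$ and that the cost is finite. Apply Lemma B.1(a) with $\varphi=u$, both to $\Gamma^*$ and to the projection of $\Gamma$ onto $V\times V$. This gives

$$
c_k=\lim_K\Delta_K(u)=\langle\Gamma,u(Px)-u(y)\rangle\le\langle\Gamma,|Px-y|\rangle\le\mathrm{cost}(\Gamma).
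$$

Suppose that equality holds. Then $x\in V$ and $x\in C_y$ for $\Gamma$-almost every $(x,y)$. Since $\mathbb E[\Lambda\mid\Pi]=\lambda_V$, the measure $\Lambda$ does not charge the overlaps of cells. Thus $\Gamma$ sends $C_y$ to $y$, and

$$
\Lambda(C_y)=1\quad\text{for all }y\in\Pi,\text{ almost surely}.
\tag{7}
$$

In particular, $\Gamma^*$ is the only stationary coupling of $\lambda_V$ and $\Pi$ with cost $c_k$. Rotating $(\Pi,\Gamma^*)$ produces another such pair, so the law of $(\Pi,\Gamma^*)$ is rotation invariant.

It remains to identify $\Lambda$. By independence and stationarity, shifting $\Lambda$ alone does not change the law of $(\Lambda,\Pi)$. By (7) and Fubini's theorem, almost every realization $\Lambda_0$ of $\Lambda$ has the following property: for almost every $\Pi$,

$$
\Lambda_0(C_y+a)=1\quad\text{for all }y\in\Pi\text{ and almost all }a\in V.
$$

Fix such a $\Lambda_0$. Since a cell contains a ball, $\Lambda_0$ has uniformly bounded mass on unit balls. Hence $\sigma=\Lambda_0-\lambda_V$ is a tempered distribution, and $\sigma*1_{-C_y}=0$.

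If $\sigma\ne0$, choose $\xi$ in the support of $\hat\sigma$. This choice does not depend on $\Pi$, and almost surely $\widehat{1_{C_y}}(\xi)=0$ for all $y$. Also $\xi\ne0$, because the cells have volume one.

Apply a countable dense set of rotations and use continuity. Almost surely, every $\widehat{1_{C_y}}$ then vanishes on the sphere of radius $|\xi|$. This contradicts Lemma B.3. Hence $\Lambda=\lambda_V$, and so $\Gamma=\Gamma^*$. ∎

## C Proofs of Theorem 3.1 and Corollary 3.1

*Proof of Theorem 3.1.* It suffices to argue along subsequences supplied by Lemma A.2. Given $O$, let $\Gamma^*$ be the allocation associated with the limiting Poisson process. Its first marginal is deterministic. Lemmas A.2(c) and B.1(b) therefore give, for *any* random 1-Lipschitz functions $f_n$,

$$
\ell^{-1}\mathbb E(\mu-\mu_n)f_n\longrightarrow\mathbb E\langle\Gamma^*,d\varphi\rangle .
\tag{8}
$$

The right side is at most $\mathbb E\,\mathrm{cost}(\Gamma^*)=\kappa$. Taking $Q_n=\mu$ and optimal potentials $f_n$ yields $\limsup e_n/\ell\le\kappa$.

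Now let $Q_n$ be compressible, and let $\pi_n$ be an optimal coupling of $Q_n$ and $\mu_n$. For the lower bound, we need only consider subsequences on which its expected cost is $O(\ell)$. Lemma A.2(b) and Proposition B.1 give

$$
\liminf_n\frac{\mathbb EW_1(Q_n,\mu_n)}{\ell}
\ge\lim_{t\to\infty}\lim_n\mathbb E\int\Big(\frac{|x-y|}{\ell}\wedge t\Big)d\pi_n
=\mathbb E\,\mathrm{cost}(\Gamma)\ge\kappa .
\tag{9}
$$

The case $Q_n=\mu$ shows that $e_n/\ell\to\kappa$. Part (i) follows.

Under the hypothesis of (ii), equality holds throughout (9). By Proposition B.1, $\Gamma=\Gamma^*$. Moreover, no cost is lost in the truncation:

$$
\lim_{t\to\infty}\limsup_n\mathbb E\int\Big(\frac{|x-y|}{\ell}-t\Big)_+d\pi_n=0 .
$$

Truncating $\varphi(z)$ at $\pm t$ changes it by at most $(|z|-t)_+$. Lemma A.2(b) therefore extends to $\Phi(z,\varphi)=\varphi(z)$, and gives

$$
\ell^{-1}\mathbb E(Q_n-\mu_n)f_n\longrightarrow\mathbb E\langle\Gamma^*,d\varphi\rangle .
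\tag{10}
$$

Choose $f_n$ with $(Q_n-\mu)f_n=W_1(Q_n,\mu)$. Subtracting (8) from (10) proves (ii). ∎

*Proof of Corollary 3.1.* For a large constant $C$, rounding the parameters to multiples of $n^{-CL_n}$ changes a network by at most $1/n$ in sup norm. The number of rounded networks is at most $\exp(C'S_nL_n\log n)=e^{o(n)}$. Thus $\hat g_\#\nu_d$ is compressible. Its training loss is at most $W_1(\mu,\mu_n)+o(\ell)$, so Theorem 3.1(ii) applies. ∎

## D Proofs of Theorem 2.1 and Corollary 3.2

We use the entropy bound of Kolmogorov and Tikhomirov (1961): for $0<r\le1$, the class $\mathcal G_d$ can be covered by $\exp(Cr^{-d/\beta})$ sup-norm balls of radius $r$.

### D.1 The range $d<\beta k$

Suppose that $d<k$. For every $g\in\mathcal G_d$, the set $g(I^d)$ is covered by $Cr^{-d}$ balls of radius $r$. Its $r$-neighborhood has $\mu$-mass at most $Cr^{k-d}$, which is below $1/2$ for a small fixed $r$. Thus $W_1(g_\#\nu_d,\mu)\ge r/2$. This proves (i).

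For $d\ge k$, the class $\mathcal G_d$ generates $\mu$, so $\mathcal L_n(d)\le e_n+t_n$. By Theorem 3.1, part (ii) follows once $\hat\mu_d$ is shown to be compressible. If $d<\beta k$, this follows from the entropy bound with $r=\ell/\log n$.

### D.2 The endpoint $d=\beta k$

Here the entropy of the generators at scale $\ell$ has order $n$. We show that the generated distributions near $\mu$ have smaller entropy.

Fix $A\ge1$, and call $g\in\mathcal G_d$ *admissible* if $W_1(g_\#\nu_d,\mu)\le A\ell$. We prove that, at every fixed radius, the distributions of admissible generators have $\rho_n$-covering number $e^{o(n)}$. Since $\mathcal E_n(d)\le2e_n+t_n\le C\ell$, Markov's inequality and a diagonal choice of $A$ and the radius then give compressibility.

Fix $K\ge1$ and $\theta\in(0,1)$. Choose $H=2^{-J}$ with $K\ell\le H^\beta<2^\beta K\ell$. A dyadic cube of side $H$ is *flat* for $g$ if $g$ sends more than a fraction $\theta$ of it into some ball of radius $(1+\sqrt D)H^\beta$. Let $E_g$ be the union of the flat cubes.

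**Step 1: $|E_g|\to0$ uniformly over admissible $g$.**

On a flat cube, the Taylor polynomial of $g$ is within $CH^\beta$ of a constant on a set of relative volume at least $\theta$. By the Remez inequality, a polynomial of bounded degree on the unit cube has all coefficients bounded by $C_\theta$ times its supremum on any such set. Hence $|D^jg|\le C_\theta H^{\beta-j}$ on $E_g$ for $1\le j\le s$. Taylor's formula gives

$$
|Dg(z)|\le C_\theta t^{\beta-1}\qquad\text{if }t\ge H\text{ and }\mathrm{dist}(z,E_g)\le t .
\tag{11}
$$

Fix an integer $i\ge1$ and $\eta>0$, and take $n$ large enough that $J\ge2i$. Let $b_j$ be the average of $1_{E_g}$ on dyadic cubes of side $2^{-j}$. By orthogonality of martingale increments, there is $j\le J/2$ with $\|b_{j+i}-b_j\|_2^2\le2i/J$.

Call a cube of side $2^{-j}$ *full* if each of its dyadic subcubes of side $2^{-j-i}$ meets $E_g$. The cubes that are not full and have $b_j\ge\eta$ have total volume at most $2^{id}\eta^{-2}\cdot2i/J=o(1)$. The cubes with $b_j<\eta$ contribute at most $\eta$ to $|E_g|$.

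By (11), each full cube is mapped into a ball of radius $r=C_\theta2^{-j\beta-i(\beta-1)}$. There are at most $2^{jd}$ such balls. Comparing their mass under $g_\#\nu_d$ with the $\mu$-mass of the doubled balls, we find that the full cubes have total volume at most

$$
C2^{jd}r^k+A\ell/r\le C_\theta2^{-ik(\beta-1)}+o(1).
$$

Here we used $d=\beta k$ and $j\le J/2$. Let $n\to\infty$, and then let $i\to\infty$ and $\eta\to0$. This proves Step 1.

**Step 2: the covering bound.**

Fix $\varepsilon\in(0,1)$. Let $(\chi_a)$ be the partition of unity by tensor-product hat functions on the grid $\varepsilon\ell\mathbb Z^D$. Keep the indices whose supports meet the $(A\ell/\varepsilon)$-neighborhood of $M$. Their number is $m\le C_{A,\varepsilon}n$.

Put $q(g)=(\int\chi_a\circ g\,d\nu_d)_a\in\mathbb R^m$. An admissible generator puts mass at most $\varepsilon$ outside this neighborhood. For admissible $g$ and $g'$, it follows that

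$$
\rho_n(g_\#\nu_d,g'_\#\nu_d)\le C\varepsilon+|q(g)-q(g')|_1 .
\tag{12}
$$

Cover the admissible generators by at most $\exp(CH^{-d})\le\exp(Cn/K^k)$ sup-norm balls of radius $H^\beta$ with admissible centers. Fix one ball, with center $g^*$.

On each dyadic cube $B$ of side $H$, rescale $(g-g^*)/H^\beta$ to the unit cube. These functions have bounded sup norm and bounded top-order Hölder seminorm, so they are bounded in $C^\beta$. The restrictions $g|_B$ therefore have an $\varepsilon^2\ell$-net, consisting of such restrictions, with at most $N_0=N_0(K,\varepsilon)$ elements.

Let $S_B$ be the set of vectors $(\int_B\chi_a\circ g\,d\nu_d)_a$ given by this net. Since $\sum_a|\chi_a(x)-\chi_a(x')|\le C|x-x'|/(\varepsilon\ell)$, every $q(g)$ from the ball is within $C\varepsilon$, in the norm $|\cdot|_1$, of the Minkowski sum $\sum_BS_B$.

Every $v\in S_B$ satisfies $|v|_1\le|B|$. If $B$ is not flat for $g^*$, then also $|v|_\infty\le\theta|B|$, and hence $|v|_2\le\sqrt\theta\,|B|$. For a standard Gaussian vector $\xi\in\mathbb R^m$, we obtain

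$$
w:=\mathbb E\max_{v\in\sum_BS_B}\xi\cdot v
=\sum_B\mathbb E\max_{v\in S_B}\xi\cdot v
\le\sqrt{2\log N_0}\,\big(\sqrt\theta+|E_{g^*}|\big).
$$

Sudakov's inequality bounds the logarithm of the Euclidean covering number at radius $t$ by $Cw^2/t^2$. Take $t=\varepsilon/\sqrt m$, so that the resulting net has radius $\varepsilon$ in $|\cdot|_1$.

By (12) and Step 1, the admissible distributions have a $\rho_n$-net of radius $C\varepsilon$ whose log-cardinality is at most

$$
n\big(CK^{-k}+C_{A,\varepsilon,K}\,\theta+o(1)\big).
$$

The constant in the radius does not depend on $K$ or $\theta$. Let $\theta\to0$ and then $K\to\infty$. This completes the proof of (ii).

### D.3 The range $d>\beta k$

It suffices to construct a generator with small training loss for $d=\lfloor\beta k\rfloor+1$, since further inputs can be left unused. In this subsection, $P$ is the projection onto the first $k$ coordinates.

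**Lemma D.1.** *For every small $\eta>0$ there is a smooth volume-preserving diffeomorphism $\Theta_\eta$ of $I^d$, equal to the identity near the boundary, whose derivatives of order at most $s+1$ are bounded by $C\eta^{-C}$, with the following property. On each dyadic cube of side $2^{-k}$, shrunk about its center by the factor $1-\eta$,*
$$
P\Theta_\eta(z)=\mathrm{const}+2^{k-d}Pz .
$$

*Proof.* We first smooth a quarter turn of $[-1,1]^2$. Let $N(x)=(x_1^m+x_2^m)^{1/m}$, where $m\asymp1/\eta$ is even and $2^{1/m}\le1+\eta/4$. In terms of the polar angle $\vartheta$, put

$$
\alpha(\vartheta)=\int_0^\vartheta N(\cos t,\sin t)^{-2}\,dt .
$$

The coordinates $(N^2/2,\alpha)$ preserve area. Keep $N$ fixed and add $\chi(N)\alpha(\pi/2)$ to $\alpha$, where the smooth cutoff $\chi$ equals one below $1-3\eta/4$ and zero above $1-\eta/2$.

This map preserves area, is the identity near the boundary, and is the quarter turn on $[-1+\eta,1-\eta]^2$. Its derivatives are polynomially bounded in $1/\eta$. Indeed, $1\le\alpha'\le2$, and the derivatives of $N$ on the transition region are polynomially bounded in $m$.

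In a $d$-dimensional box, rescale two coordinates to this square and multiply $\chi$ by a cutoff in the others. This gives a volume-preserving smooth turn that is the identity near the whole boundary of the box.

For $i\le k<j$, consider the baker's map

$$
(z_i,z_j)\mapsto\Big(\frac{z_i+\lfloor2z_j\rfloor}{2},\ 2z_j-\lfloor2z_j\rfloor\Big).
$$

It is a rescaled quarter turn in each half $\{z_j<1/2\}$ and $\{z_j>1/2\}$, followed by the opposite quarter turn of the whole square.

Apply this map once for every pair $i\le k<j$. The composition is affine on each dyadic cube of side $2^{-k}$, and it contracts each of the first $k$ coordinates by $2^{k-d}$. Finally, replace each turn by its smooth version with margin $c\eta$. There are boundedly many turns, each with bounded affine distortion, so for small $c$ the composition is unchanged on the shrunk cubes. ∎

**Step 1: a smooth measure-preserving map that contracts most small cubes.**

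Fix a small $\eta$, and put $\eta_j=\eta/(j+1)^2$. Start with $G_0=P$ and the single level-zero cube $I^d$.

Obtain $G_{j+1}$ by precomposing $G_j$ with a rescaled copy of $\Theta_{\eta_j}$ in each level-$j$ cube, and with the identity elsewhere. The shrunk subcubes form level $j+1$. By induction:

- $G_j$ is smooth and $G_{j\#}\nu_d=\nu_k$.
- The level-$j$ cubes have side comparable to $2^{-jk}$ and total volume at least $1-C\eta$.
- On each of them, $G_j(z)=\mathrm{const}+2^{j(k-d)}Pz$.

For $0\le i\le s+1$, the derivatives of order $i$ of $G_{j+1}-G_j$ are bounded by $C\eta_j^{-C}2^{-jd+jki}$. Interpolation gives

$$
\|G_{j+1}-G_j\|_{C^\beta}\le C\eta_j^{-C}2^{-j(d-\beta k)} .
$$

These bounds are summable because $d>\beta k$. Hence $\sup_j\|G_j\|_{C^\beta}\le C_\eta$.

**Step 2: moving the mass to the sample.**

Represent the sample as $X_i=g_0(Z_i)$, with $Z_i$ independent and uniform on $I^k$. Let $T_n$ be the quadratic-cost optimal map from $\nu_k$ to $n^{-1}\sum_i\delta_{Z_i}$, and put $v=T_n-\mathrm{id}$. For $k\ge3$, the standard matching estimate gives

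$$
\mathbb E\int_{I^k}|v|^2\le C\ell^2
$$

(see Goldman and Trevisan, 2021). The map $T_n$ is the gradient of a convex piecewise affine function on $\mathbb R^k$ and takes values in $I^k$. Its total variation on $[-1,2]^k$ is therefore bounded by a constant.

Since $d>\beta k$, we can choose $J=J_n$ such that

$$
2^{-Jd}=o(\ell),\qquad \ell\,2^{J\beta k}\to0 .
$$

Fix $K\ge1$. Project the values of $v$ onto the ball of radius $K\ell$, and mollify at scale $2^{-Jd}$. The projection does not increase total variation, so the resulting field $w$ satisfies

$$
|D^iw|\le CK\ell\,2^{Jdi},\qquad
\mathbb E\|w-v\|_{L^1(I^k)}\le C\ell/K+C2^{-Jd}.
$$

Let $0\le\chi\le1$ be a smooth cutoff supported in the level-$J$ cubes. Choose it to equal one on a set of volume at least $1-C\eta$, with $|D^i\chi|\le C_\eta2^{Jki}$. Define

$$
\widetilde G=G_J+\chi\cdot(w\circ G_J).
$$

On the support of $\chi$, the map $G_J$ is locally affine with slope $2^{J(k-d)}$. Therefore

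$$
\|\widetilde G-G_J\|_{C^\beta}\le C_\eta K\ell\,2^{J\beta k}\to0,
$$

uniformly in the sample. Since $G_{J\#}\nu_d=\nu_k$, the Cauchy–Schwarz inequality gives

$$
\mathbb E\|\widetilde G-T_n\circ G_J\|_{L^1}
\le\mathbb E\|w-v\|_{L^1}+\mathbb E\int(1-\chi)|v\circ G_J|\,d\nu_d
\le C\big(K^{-1}+\sqrt\eta+o(1)\big)\ell .
$$

Extend $g_0$ to a map on $\mathbb R^k$ with finite $C^\beta$ norm, and set $g=g_0\circ\widetilde G$. For large $n$, its $C^\beta$ norm is at most a constant $R_0$ that depends neither on $n$ nor on the sample.

The map $g_0\circ T_n\circ G_J$ pushes $\nu_d$ exactly to $\mu_n$. Since $g_0$ is Lipschitz,

$$
\mathbb EW_1(g_\#\nu_d,\mu_n)\le C\big(K^{-1}+\sqrt\eta+o(1)\big)\ell .
$$

Choose $K$ large and $\eta$ small. Because $e_n\sim\kappa\ell$, we obtain $\mathcal L_n(d)\le\varepsilon e_n$ for $R\ge R_0$ and large $n$, simultaneously for all $d>\beta k$. The triangle inequality gives $|\mathcal E_n(d)-e_n|\le\mathcal L_n(d)$. This proves (iii). ∎

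*Proof of Corollary 3.2.* For $d<k$, Section D.1 shows that the training loss is bounded away from zero with probability tending to one. At $d=k$, it is $O_p(\ell)=o_p(\zeta_n)$. Every $d>k$ pays an additional penalty of at least $\zeta_n$. Hence $\mathbb P(\hat d=k)\to1$, and Theorem 2.1(ii) gives the error bound. ∎
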